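# A Short Proof of the Limit Theorems for Resampled Branching Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kouritzin showed that his partially resampled branching particle filters obey a strong law, Marcinkiewicz rates of convergence and, when extra particles are carried, a central limit theorem (clt). We give a short, self-contained proof. The total weight descended from one initial particle has a deterministic bound, so the strong laws follow from the Azuma-Hoeffding inequality. The differences between these families and their McKean-Vlasov counterparts are orthogonal, so the clt follows from the classical one by bounded convergence. The results hold at each fixed time and observation path, for any measurable sensor function and any strictly positive, bounded noise density. For the clt we assume that the perturbation in the resampling test has no atoms, but no extra particles are needed.

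**MSC 2020 subject classifications:** Primary 60F05, 60G35; secondary 60F15, 60J80, 65C35.

**Keywords and phrases:** Branching Process, Central Limit Theorem, Coupling, Martingale, McKean-Vlasov, Particle Filter.

## 1. Introduction

The filtering problem asks for the conditional law of a hidden signal given noisy measurements of it. Here the signal $X$ is a Markov chain on a complete, separable metric space $E$, with initial law $\pi_0$ and transition kernel $K$. The measurements are $Y_n=h(X_{n-1})+\varepsilon_n$, where $h:E\to\mathbb R^d$ is measurable and the $\varepsilon_n$ are i.i.d., independent of $X$, with a strictly positive, bounded density $g$. One works under a reference probability $Q$ that keeps the law of $X$ but makes the $Y_n$ i.i.d. with density $g$ and independent of $X$. The *unnormalized filter* is

$$\sigma_n(f)=E^Q[L_nf(X_n)\mid Y_1,\dots,Y_n],\qquad L_n=\prod_{l=1}^n\alpha_l(X_{l-1}),\qquad \alpha_l(x)=\frac{g(Y_l-h(x))}{g(Y_l)}. \tag{1.1}$$

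Normalizing $\sigma_n$ gives the desired conditional law, while ratios of the masses $\sigma_n(1)$ for competing signal models give Bayes factors.

Particle approximations to $\sigma_n$ have a large literature. Crisan, Del Moral and Lyons [4] studied filters with independent branching, and Del Moral and Miclo [6] developed the telescoping martingale decomposition of the error. Douc and Moulines [7] and Chan and Lai [3] proved clts that allow the whole population to be resampled at selected times. Their route is to establish a law of large numbers for conditional variances and then apply a clt for dependent arrays. Del Moral, Doucet and Jasra [5] and Beskos, Jasra, Kantas and Thiery [2] compared adaptive algorithms with ideal ones in which the adapted quantities are replaced by their limits.

Kouritzin [10] (see also [11]) introduced filters in which each particle is resampled only if its own weight is far from the average weight. His main result, [10, Theorem 5.1], consists of a strong law of large numbers (slln), Marcinkiewicz laws (Mlln) and a clt. For the clt, $m_N$ particles are started, only the descendants of $N$ of them are used, and $N/m_N\to0$. He compares the filter with a *reduced* system of independent branching processes. The comparison uses high-probability regularity events, two tracking systems, an infinite particle system, a simultaneous induction on four $L^p$ estimates and a limit theorem for exchangeable arrays. We know of no essentially different earlier proof.

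We keep the reduced system and replace the rest by three observations about a *family*, meaning the descendants of one initial particle.

1. The weight of a family is bounded by a constant on every outcome, so there are no bad events to remove.
2. If both systems use the same random numbers, their discrepancies in different families are orthogonal. Hence $N$ times the mean square distance between the two estimates *equals* the mean square discrepancy of one family.
3. That discrepancy need only tend to zero, at any rate, and this follows from continuity.

In particular, no conditional variances have to be computed and no clt for dependent variables is used.

Several ingredients are borrowed. The reduced system, the plan of transferring its clt, and the martingale of a single family are from [10]. Martingale differences indexed by both time and initial ancestor appear in [3, Lemma 1], where they serve to estimate standard errors. Driving a particle system and its limit by the same noise is the standard coupling in propagation of chaos (see Sznitman [12]). Randomizing a resampling test to avoid ties is done in [5] and [10].

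Section 2 describes the branching step, and Section 3 the reduced system. Section 4 states the main result, Theorem 4.1, and proves the weight bound. Section 5 completes the proof. The appendix, which the proof does not use, rederives the explicit form of the limiting variance. Numbered references to Kouritzin's work are to [10], and none of its results is assumed.

## 2. Notation and Branching Algorithm

Fix an observation path and a time $n\ge0$. Write $Q^Y$ and $E^Y$ for probability and expectation under $Q$ given $Y$, so that the $\alpha_l$ are deterministic functions. All we use about $g$ and $h$ is that, for some constant $C\ge1$,

$$0<\alpha_l(x)\le C\qquad\text{for all }x\in E,\ 1\le l\le n. \tag{2.1}$$

This holds on every observation path when $g$ is strictly positive and bounded. It also holds when $g$ is strictly positive and continuous and $h$ is bounded.

Let $B(E)$ be the bounded measurable functions, with supremum norm $|\cdot|_\infty$. The Markov property gives $\sigma_l(\varphi)=\sigma_{l-1}(\alpha_lK\varphi)$ for $\varphi\in B(E)$. Given $f\in B(E)$, define $f_n=f$ and $f_{l-1}=\alpha_lKf_l$. Then

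$$\sigma_n(f)=\pi_0(f_0),\qquad |f_l|_\infty\le C^n|f|_\infty,\qquad \sigma_l(1)=\sigma_{l-1}(\alpha_l)>0. \tag{2.2}$$

Since $E$ is Polish, there is a measurable $F:E\times[0,1]\to E$ such that $F(x,Z)$ has law $K(x,\cdot)$ when $Z$ is uniform on $[0,1]$ (see [9, Lemma 3.22]). Family $k=1,2,\dots$ is driven by the *input blocks*

$$\xi_0^k=\chi^k,\qquad \xi_l^k=\big(U_l^{k,i},V_l^{k,i},Z_l^{k,i}\big)_{i\ge1}\quad\text{for }l\ge1.$$

All these variables are independent of each other and of $(X,Y)$. The $\chi$'s have law $\pi_0$, the $U$'s and $Z$'s are uniform on $[0,1]$, and the real-valued *perturbations* $V$ have a common law. We also fix resampling parameters $-\infty\le a_l\le b_l\le\infty$.

At each time, a family is a finite list of particles $(x_i,w_i)$ with positions $x_i\in E$ and weights $w_i>0$. Its *measure* is $\sum_iw_i\delta_{x_i}$. Family $k$ evolves as follows.

**Initialize:** At time $0$ the list consists of the single particle $(\chi^k,1)$.

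**Step $l$ at level $s>0$** (from time $l-1$ to time $l$):

1. *Weight:* Put $\widehat w_i=\alpha_l(x_i)w_i$.
2. *Resample case:* If $\widehat w_i+V_l^{k,i}\notin(a_{l-1}s,\,b_{l-1}s)$, particle $i$ has $\kappa_i=\lfloor \widehat w_i/s+U_l^{k,i}\rfloor$ offspring, each of weight $\overline w_i=s$.
3. *Non-resample case:* Otherwise it has $\kappa_i=1$ offspring, of weight $\overline w_i=\widehat w_i$.
4. *Evolve:* List the offspring in the order of their parents. Place the $j$th at $F(x,Z_l^{k,j})$, where $x$ is the position of its parent.

An empty family stays empty and needs no level.

For uniform $U$, the variable $\lfloor t+U\rfloor$ is $\lfloor t\rfloor$ plus a Bernoulli variable of mean $t-\lfloor t\rfloor$. So, in both cases and at any level, the step is unbiased:

$$\text{the average of }\kappa_i\overline w_i\text{ over }U_l^{k,i}\text{ is }\widehat w_i. \tag{2.3}$$

The two systems below differ only in their levels.

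## 3. The Reduced McKean-Vlasov System

The reduced system performs step $l$ at the deterministic level $\sigma_l(1)$. Let $\mathcal B_l^k$ be the measure of its $k$th family at time $l$. These families are i.i.d. under $Q^Y$, because each uses only its own input blocks. As in [10, (4.1), (4.16)], put

$$\mathcal S_n^N=\frac1N\sum_{k=1}^N\mathcal B_n^k,\qquad \gamma_n^P(f)=E^Y\big|\mathcal B_n^1(f)-\sigma_n(f)\big|^2. \tag{3.1}$$

The main proof needs only this definition of $\gamma_n^P(f)$, but we record an explicit expression too. Attach a weight to the signal by setting $\Lambda_0=1$, $\widehat\Lambda_l=\alpha_l(X_{l-1})\Lambda_{l-1}$ and

$$\Lambda_l=\begin{cases}\widehat\Lambda_l&\text{if }\widehat\Lambda_l+V_l^{1,1}\in(a_{l-1}\sigma_l(1),\,b_{l-1}\sigma_l(1)),\\ \sigma_l(1)&\text{otherwise.}\end{cases}$$

With $r(t)=(t-\lfloor t\rfloor)(1-t+\lfloor t\rfloor)$, let

$$v_l(x,\widehat w,\overline w)=\widehat w\,\overline w\,\big\{K(f_l^2)-(Kf_l)^2\big\}(x)+\overline w^{\,2}\,r(\widehat w/\overline w)\,(Kf_l)^2(x).$$

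**Proposition 3.1.** *Suppose (2.1) holds and $f\in B(E)$. Then*

$$\gamma_n^P(f)=\pi_0(f_0^2)-\pi_0(f_0)^2+\sum_{l=1}^nE^Y\left[\frac{L_{l-1}}{\Lambda_{l-1}}\,v_l(X_{l-1},\widehat\Lambda_l,\Lambda_l)\right]. \tag{3.2}$$

The proof is in the appendix. Splitting the expectations according to the times at which $\Lambda$ is reset turns (3.2) into [10, (4.22)].

## 4. The Resampled System

The resampled system runs $m=m_N\ge N$ families together. Let $\mathbb B_l^k$ be the measure of its $k$th family at time $l$. The level for step $l$ and the estimate of $\sigma_n$ are, respectively,

$$\mathbb A_l=\frac1m\sum_{k=1}^m\mathbb B_{l-1}^k(\alpha_l),\qquad \mathbb S_n^N=\frac1N\sum_{k=1}^N\mathbb B_n^k. \tag{4.1}$$

The level $\mathbb A_l$ vanishes only when all families are empty at time $l-1$, so the system is always well defined. Both $\mathbb A_l$ and $\mathbb B_l^k$ depend on $N$, while the input blocks do not. For each $N$, this system has the law of the filter in [10, Sections 2.4 and 5].

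**Theorem 4.1.** *Fix $n$ and an observation path for which (2.1) holds. Let $m_N\ge N$ and $f\in B(E)$. Then, as $N\to\infty$:*

**slln:** *$\mathbb S_n^N$ converges weakly to $\sigma_n$, a.s. $[Q^Y]$;*

**Mlln:** *$|\mathbb S_n^N(f)-\sigma_n(f)|=O(N^{-\beta})$ a.s. $[Q^Y]$, for every $0\le\beta<\frac12$;*

**clt:** *if the law of the perturbations has no atoms, then under $Q^Y$ the variable $\sqrt N\,(\mathbb S_n^N(f)-\sigma_n(f))$ converges in distribution to the centered normal law with variance $\gamma_n^P(f)$.*

**Remark 4.1.** This contains [10, Theorem 5.1]. There, $h$ is bounded, $g$ is strictly positive and continuous, the perturbations are centered with a bounded density, $f$ is also continuous and nonnegative, and the clt assumes $N/m_N\to0$. Here $m_N=N$ is allowed throughout. Our particular realization of the filter costs no generality: the clt concerns laws, and the strong laws will come from the Borel-Cantelli lemma, so they hold however the systems for different $N$ are coupled.

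The level $\mathbb A_l$ can be very small, and a particle may then have very many offspring. However, those offspring are correspondingly light. The next lemma exploits this by controlling the product of the level and the size of a family.

**Lemma 4.1.** *Suppose (2.1) holds and let $M=C^n(n+1)!$. Then $\mathbb B_l^k(1)\le M$ and $\mathcal B_l^k(1)\le M$ on every outcome, for all $l\le n$ and $k\le m$.*

*Proof.* The case $l=0$ is clear. Consider either system. Write $s_l$ for its levels, and $B_l^k$ and $\nu_l^k$ for the measure and the number of particles of family $k$. In both cases of step $l$, each of $\kappa_i\overline w_i$ and $\kappa_is_l$ is at most $\widehat w_i+s_l$. Summing over the family gives

$$B_l^k(1)\le T_l^k\quad\text{and}\quad s_l\nu_l^k\le T_l^k,\qquad\text{where }T_l^k=B_{l-1}^k(\alpha_l)+s_l\nu_{l-1}^k. \tag{4.2}$$

We claim that

$$s_{l+1}\le C(l+1)s_l\qquad\text{for }1\le l<n. \tag{4.3}$$

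For the reduced system this follows from (2.1) and (2.2). For the resampled system, let $\nu_l=\sum_{k\le m}\nu_l^k$. By (4.1),

$$\sum_{k\le m}T_l^k=s_l(m+\nu_{l-1}).$$

The second inequality in (4.2) now gives $\nu_l\le m+\nu_{l-1}$; this is also true if $s_l=0$, since then $\nu_l=0$. (This bound on population growth is noted in [10, Remark 2.5].) As $\nu_0=m$, we have $\nu_{l-1}\le lm$. The first inequality in (4.2) then yields

$$s_{l+1}\le\frac Cm\sum_{k\le m}T_l^k\le C(l+1)s_l,$$

which is (4.3).

In either system, (4.2) and (4.3) imply

$$T_{l+1}^k\le C\,B_l^k(1)+C(l+1)\,s_l\nu_l^k\le C(l+2)\,T_l^k .$$

Since $T_1^k\le2C$, we conclude that $B_l^k(1)\le T_l^k\le C^l(l+1)!$. $\square$

## 5. Coupling

The two systems are already coupled, because they use the same input blocks. Fix $f\in B(E)$ and put

$$\mathbb D_0^k=f_0(\chi^k)-\sigma_n(f),\qquad \mathbb D_l^k=\mathbb B_l^k(f_l)-\mathbb B_{l-1}^k(f_{l-1})\quad\text{for }1\le l\le n.$$

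Define $\mathcal D_l^k$ from $\mathcal B$ in the same way. Then

$$\mathbb B_n^k(f)-\sigma_n(f)=\sum_{l=0}^n\mathbb D_l^k,\qquad \mathcal B_n^k(f)-\sigma_n(f)=\sum_{l=0}^n\mathcal D_l^k. \tag{5.1}$$

Order the pairs $(l,k)$ with $0\le l\le n$ and $1\le k\le m$ first by $l$ and then by $k$. Revealing the blocks $\xi_l^k$ one at a time in this order defines a filtration.

**Lemma 5.1.** *Suppose (2.1) holds. Then $(\mathbb D_l^k)$ and $(\mathcal D_l^k)$ are both martingale difference sequences for this filtration under $Q^Y$. Their terms are at most $2MC^n|f|_\infty$ in absolute value.*

*Proof.* The bound follows from Lemma 4.1 and (2.2). The terms with $l=0$ are functions of $\chi^k$ and have mean zero by (2.2).

Let $l\ge1$. The blocks preceding $\xi_l^k$ determine all families at time $l-1$, and hence the level of step $l$. Given these blocks, family $k$ at time $l$ is a function of the independent block $\xi_l^k$. Averaging $\mathbb B_l^k(f_l)$ over the $Z$'s in this block gives $\sum_i\kappa_i\overline w_iKf_l(x_i)$. By (2.3), averaging next over the $U$'s gives

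$$\sum_i\widehat w_iKf_l(x_i)=\mathbb B_{l-1}^k(f_{l-1}),$$

whatever the values of the $V$'s. Thus $\mathbb D_l^k$ is adapted and has conditional mean zero. The same computation applies to $\mathcal D_l^k$. $\square$

Next we vary the levels while holding the inputs fixed. For $s\in(0,\infty)^n$, let $B[s]$ be the measure at time $n$ of family $1$ run at levels $s_1,\dots,s_n$. Put $s^*=(\sigma_1(1),\dots,\sigma_n(1))$. By construction, on each outcome,

$$\mathcal B_n^1=B[s^*],\qquad \mathbb B_n^1=B[\mathbb A_1,\dots,\mathbb A_n]\quad\text{if all }\mathbb A_l>0. \tag{5.2}$$

**Lemma 5.2.** *Suppose (2.1) holds and the law of the perturbations has no atoms. Then, a.s. $[Q^Y]$, the function $s\mapsto B[s](f)$ is continuous at $s^*$.*

*Proof.* In the run at $s^*$, the variables $U_l^{1,i}$ and $V_l^{1,i}$ have atomless laws and are independent of the family at time $l-1$. So, almost surely, every particle $i$ entering any step $l\le n$ of that run satisfies

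$$\widehat w_i+V_l^{1,i}\notin\{a_{l-1}s_l^*,\,b_{l-1}s_l^*\},\qquad \widehat w_i/s_l^*+U_l^{1,i}\notin\mathbb Z. \tag{5.3}$$

Fix such an outcome. We show by induction on $l$ that, for $s$ in some neighborhood of $s^*$, the list at time $l$ has constant length, constant positions, and weights that are continuous in $s$. This is clear for $l=0$.

If it holds at time $l-1$, the finitely many $\widehat w_i$ are continuous in $s$. By (5.3), the results of the resampling tests and the offspring numbers $\kappa_i$ are then constant on a smaller neighborhood. On that neighborhood the $j$th offspring has the same parent and uses the same $Z_l^{1,j}$, so its position is constant. Its weight is either $s_l$ throughout or $\widehat w_i$ throughout, and so is continuous. This completes the induction, and the case $l=n$ gives the lemma. $\square$

We will use the Azuma-Hoeffding inequality [1, 8]: if $D_1,\dots,D_p$ are martingale differences with $|D_j|\le b$, where $b>0$, then $|D_1+\dots+D_p|$ exceeds $u>0$ with probability at most $2\exp(-u^2/(2pb^2))$.

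**Proof of Theorem 4.1.** Let $1\le J\le m$. A subsequence of a martingale difference sequence is again one. So, by (5.1) and Lemma 5.1, $\sum_{k\le J}(\mathbb B_n^k(f)-\sigma_n(f))$ is a sum of $(n+1)J$ uniformly bounded martingale differences. Hence

$$Q^Y\left(\Big|\frac1J\sum_{k=1}^J\mathbb B_n^k(f)-\sigma_n(f)\Big|>t\right)\le2e^{-cJt^2}\qquad\text{for all }t>0, \tag{5.4}$$

where $c>0$ depends only on $n$, $C$ and $|f|_\infty$.

**Mlln:** Take $J=N$ and $t=N^{-\beta}$ in (5.4). The bounds $2\exp(-cN^{1-2\beta})$ are summable, so the Borel-Cantelli lemma applies.

**slln:** Let $\mathcal O$ consist of $E$ and all finite unions of sets from a countable base of $E$. By the Mlln, almost surely $\mathbb S_n^N(O)\to\sigma_n(O)$ for all $O\in\mathcal O$. Every open set $G$ is an increasing union of members of $\mathcal O$, so on the same event $\liminf_N\mathbb S_n^N(G)\ge\sigma_n(G)$. The total masses converge too, and the portmanteau theorem gives weak convergence.

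**clt:** By (5.1),

$$\Delta^k:=\mathbb B_n^k(f)-\mathcal B_n^k(f)=\sum_{l=0}^n(\mathbb D_l^k-\mathcal D_l^k).$$

By Lemma 5.1, the $\mathbb D_l^k-\mathcal D_l^k$ form a single bounded martingale difference sequence. Different $\Delta^k$ are sums of disjoint sets of its terms, so they are orthogonal. They are also identically distributed, since permuting the inputs of the $m$ families permutes the families and leaves the levels unchanged. Therefore

$$N\,E^Y\big|\mathbb S_n^N(f)-\mathcal S_n^N(f)\big|^2=\frac1N\,E^Y\Big|\sum_{k=1}^N\Delta^k\Big|^2=E^Y|\Delta^1|^2. \tag{5.5}$$

For $1\le l\le n$, apply (5.4) with $(l-1,\alpha_l)$ in place of $(n,f)$ and with $J=m_N\ge N$. By (4.1), (2.2) and the Borel-Cantelli lemma, $\mathbb A_l\to\sigma_l(1)$ almost surely. Lemma 5.2 and (5.2) then give $\Delta^1\to0$ almost surely. Since $|\Delta^1|\le2M|f|_\infty$, bounded convergence shows that (5.5) tends to zero.

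Finally, the variables $\mathcal B_n^k(f)$ are bounded and i.i.d. They have mean $\sigma_n(f)$ by (5.1) and Lemma 5.1, and hence variance $\gamma_n^P(f)$ by (3.1). The classical clt gives the stated limit for $\sqrt N(\mathcal S_n^N(f)-\sigma_n(f))$. As (5.5) tends to zero, $\sqrt N(\mathbb S_n^N(f)-\sigma_n(f))$ has the same limit. $\square$

## 6. Appendix: Proof of Proposition 3.1

The calculation is a condensed form of the one in [10, Appendix I]. By (5.1) and Lemma 5.1,

$$\gamma_n^P(f)=\sum_{l=0}^nE^Y|\mathcal D_l^1|^2,$$

and the term with $l=0$ equals $\pi_0(f_0^2)-\pi_0(f_0)^2$.

Let $l\ge1$, and condition on the reduced family $1$ at time $l-1$ and on the perturbations of step $l$. Its particles then make independent, centered contributions to $\mathcal D_l^1$. In both cases of the step, $\kappa_i$ has mean $\widehat w_i/\overline w_i$ and variance $r(\widehat w_i/\overline w_i)$. The formula for the variance of a random sum gives

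$$E^Y|\mathcal D_l^1|^2=E^Y\sum_iv_l(x_i,\widehat w_i,\overline w_i). \tag{6.1}$$

Let $P_l$ be the transition kernel of the Markov chain $(X,\Lambda)$ from time $l-1$ to time $l$, and let $\phi\ge0$ be measurable on $E\times(0,\infty)$. By (2.3), the sum of $w'\phi(x',w')$ over the offspring $(x',w')$ of a particle $(x,w)$ in step $l$ has mean $w\,\alpha_l(x)P_l\phi(x,w)$. Induction on $l$ therefore gives the many-to-one formula

$$E^Y\sum_iw_i\,\phi(x_i,w_i)=E^Y\big[L_l\,\phi(X_l,\Lambda_l)\big], \tag{6.2}$$

where the sum runs over the reduced family $1$ at time $l$. Apply (6.2) at time $l-1$, taking $\phi(x,w)$ to be the average of $w^{-1}v_l(x,\widehat w,\overline w)$ over the perturbation. This turns (6.1) into the $l$th summand of (3.2). $\square$
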